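\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\def\Pr{\mathrm{Pr}}
\def\gf{{\sf g}}
\def\Nc{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\huge A Single-User Achievability Proof for the Gaussian
Wiretap Channel with a Helping Interferer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An independent interferer can protect a wireless link from an eavesdropper.
Tang, Liu, Spasojevi\'{c} and Poor quantified this effect by a piecewise
achievable secrecy rate for the real Gaussian channel, under average power
constraints and equivocation-rate (weak) secrecy. This paper gives a short
proof of their rate, for all channel gains and powers, that contains no
multiuser coding argument. The interferer sends random words of an ordinary
point-to-point code, and these words are regarded as part of the channel
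noise. The chain rule and data processing then evaluate the rate of the
resulting single-user wiretap channel. The only coding theorem used without
proof is Shannon's theorem for the Gaussian channel.
\end{abstract}

\section{Introduction}\label{sec:intro}

A signal sent over the air reaches unintended listeners, but so does
interference. A second transmitter may therefore make a link more secure
while knowing nothing of the message. Tang, Liu, Spasojevi\'{c} and Poor
\cite{TLSP08} studied this effect in the \emph{wiretap channel with a helping
interferer} (WTC-HI), an extension of the wiretap models of
\cite{Wyner,CK,LH}. Their main result is an achievable secrecy rate for the
Gaussian WTC-HI under average power constraints and weak secrecy.

The proof is outlined in \cite{TLSP08} and developed in
\cite[Appendices I and III]{TLSP11}. It treats the system as two
multiple-access channels. Two random codebooks are drawn, the receiver tries
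both separate and joint decoding, the equivocation is computed by double
binning, and three code rates are then optimized. The same rate can be
assembled from three schemes: a silent interferer \cite{LH}, Gaussian
cooperative jamming \cite{TY}, and noise forwarding \cite{LE}. The last of
these again rests on a two-codebook analysis of two multiple-access channels.
Resolvability proofs for the multiple-access wiretap channel, such as
\cite{FBS}, likewise analyze the two codebooks together.

In this paper, we prove the full result by a single-user argument. Fix one
good code for the link from the interferer to the \emph{eavesdropper}, and
let the interferer send an independent random word of it in every short
block. The transmitter then faces a memoryless wiretap channel. Its secrecy
rate depends on the interferer's code only through the mutual information of
that code at four signal-to-noise ratios (SNRs), and data processing
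determines all four values. Joint decoding, double binning and the rate
optimization all disappear. The different interference regimes arise from
evaluating $\min\{s,1\}$ in a single formula.

The ingredients have precedents. Absorbing a helper into the channel is the
idea of cooperative jamming \cite{TY}, used with discrete jamming signals in
\cite{XU}. The mutual information of a good code as a function of SNR
(Lemma~\ref{lem:code}) is known from the work of Peleg, Sanderovich and
Shamai \cite{PSS} and Bustin and Shamai \cite{BS}; see also
\cite[Sec.~3.2]{RP}. Closest in method is the work of Bustin, Poor and Shamai
\cite{BPS}, who use this function for interference channels without secrecy.
Related properties of wiretap codes are studied in \cite{BSPS}.
Lemma~\ref{lem:wt} is the direct part of the wiretap theorem \cite{Wyner,CK},
and our proof of it uses the Jensen bound of Hayashi \cite{Hayashi} and Hou
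and Kramer \cite{HK}. Our contribution is the reduction of the WTC-HI rate to
these two single-user facts, both of which are proved below. We do not
revisit the power control or the upper bound of \cite{TLSP08}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:results} states and
proves the theorem, and Section~\ref{sec:conclusions} concludes. The Appendix
contains the standard single-user coding details.

\section{System Model}\label{sec:model}

Let $a,b\ge0$. At time $k=1,\dots,n$, the intended receiver and the
eavesdropper observe, respectively,
\begin{align*}
 Y_{1,k}&=X_{1,k}+\sqrt b\,X_{2,k}+Z_{1,k},\\
 Y_{2,k}&=\sqrt a\,X_{1,k}+X_{2,k}+Z_{2,k}.
\end{align*}
Each noise sequence is i.i.d.\ $\Nc(0,1)$ and independent of the inputs. The
transmitter maps a uniform message $W\in\{1,\dots,M\}$ to a block $X_1^n$,
using private randomness. The interferer draws a block $X_2^n$ independently
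of $(W,X_1^n)$. All codebooks are public. The inputs obey
\[
 \frac1n\sum_{k=1}^nE[X_{j,k}^2]\le\bar P_j,\qquad j=1,2.
\]
The receiver estimates $W$ from $Y_1^n$ with average error probability $P_e$.
As in \cite{TLSP08}, a secrecy rate $R$ is \emph{achievable} if, for every
$\epsilon>0$ and all large $n$, some code satisfies
\begin{equation}\label{eq:def}
 M\ge2^{nR},\quad P_e\le\epsilon,\quad
 \tfrac1nH(W|Y_2^n)\ge R-\epsilon.
\end{equation}
Rates $R\le0$ are trivially achievable.

Logarithms are to base 2, and $[x]^+=\max\{x,0\}$. The function
$\gf(x)=\frac12\log(1+x)$ satisfies
\begin{equation}\label{eq:g}
 \gf(x+y)=\gf(x)+\gf\Bigl(\frac{y}{1+x}\Bigr).
\end{equation}
We use Shannon's theorem \cite{Shannon} in the following form. If
$0\le r<\gf(P)$, there are codes with $\lceil2^{\ell r}\rceil$ words in
$\mathbb R^\ell$, each of squared norm at most $\ell P$, whose average error
probability in additive i.i.d.\ $\Nc(0,1)$ noise tends to zero as
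$\ell\to\infty$.

\section{Achievable Secrecy Rate}\label{sec:results}

\subsection{Statement of the Result}

Fix powers $0\le P_1\le\bar P_1$ and $0\le P_2\le\bar P_2$, and put
\begin{align*}
 R_{\rm A}&=\gf(P_1)-\gf\bigl(\tfrac{aP_1}{1+P_2}\bigr),\\
 R_{\rm B}&=\gf(P_1+bP_2)-\gf(aP_1+P_2),\\
 R_{\rm C}&=\gf\bigl(\tfrac{P_1}{1+bP_2}\bigr)
            -\gf\bigl(\tfrac{aP_1}{1+P_2}\bigr),\\
 R_{\rm D}&=\gf(P_1)-\gf(aP_1),\\
 \beta_1&=\tfrac{1+P_1}{1+aP_1},\qquad
 \beta_2=\tfrac{a(1+P_1)}{1+aP_1+(1-a)P_2},
\end{align*}
where $\beta_1$ and $\beta_2$ are needed only for $a<1$.

\begin{theorem}[{\cite[Theorem 1]{TLSP08}}]\label{thm:main}
The Gaussian WTC-HI has the achievable secrecy rate $R_s$ defined as follows.
If $a\ge1+P_2$, then $R_s=0$. If $1\le a<1+P_2$, then
\[
 R_s=\begin{cases}
  R_{\rm A}&\text{if }b\ge1+P_1,\\
  [R_{\rm B}]^+&\text{if }1\le b<1+P_1,\\
  [R_{\rm C}]^+&\text{if }b<1.
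 \end{cases}
\]
If $a<1$, then
\[
 R_s=\begin{cases}
  R_{\rm A}&\text{if }b\ge1+P_1,\\
  R_{\rm B}&\text{if }\beta_1\le b<1+P_1,\\
  R_{\rm D}&\text{if }\beta_2\le b<\beta_1,\\
  R_{\rm C}&\text{if }b<\beta_2.
 \end{cases}
\]
\end{theorem}

These cases come from one expression. Define
\[
 G(s)=\gf\bigl(P_2\min\{s,1\}\bigr)
\]
and
\begin{equation}\label{eq:star}
 R^\star=\gf(P_1)+G\bigl(\tfrac{b}{1+P_1}\bigr)-G(b)
          -\gf\bigl(\tfrac{aP_1}{1+P_2}\bigr).
\end{equation}
By (\ref{eq:g}), $R^\star$ equals $R_{\rm A}$ for $b\ge1+P_1$, $R_{\rm B}$
for $1\le b<1+P_1$, and $R_{\rm C}$ for $b<1$. Setting $P_2=0$ turns
$R^\star$ into $R_{\rm D}$. Since $\beta_2\le1\le\beta_1$ when $a<1$, every
entry of Theorem~\ref{thm:main} is $0$, or $R^\star$, or $R^\star$ with
$P_2=0$. It therefore suffices to achieve $R^\star$ for all admissible
powers.

\subsection{The Interferer as Noise}

In the rest of this section, $X\sim\Nc(0,P_1\mathbf I_\ell)$,
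$Z\sim\Nc(0,\mathbf I_\ell)$ and $U$ are independent vectors in
$\mathbb R^\ell$, and $U$ takes finitely many values. If the interferer sends
independent copies of $U$ in successive blocks of length $\ell$, then the
transmitter sees a memoryless wiretap channel. The classical theorem for such
channels reads as follows.

\begin{lemma}\label{lem:wt}
Suppose that $E\|U\|^2\le\ell\bar P_2$, and let
\begin{align*}
 I_1&=\tfrac1\ell I(X;X+\sqrt b\,U+Z),\\
 I_2&=\tfrac1\ell I(X;\sqrt a\,X+U+Z).
\end{align*}
Then every rate $R<I_1-I_2$ is achievable.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:wt}.
\end{IEEEproof}

\subsection{Choice of the Interference}

For $s\ge0$, write
\[
 \varphi(s)=\tfrac1\ell I(U;\sqrt s\,U+Z).
\]
If $U$ is a word of a good code designed for $s=1$, then $\varphi$ follows
the Gaussian curve up to $s=1$ and is flat afterwards.

\begin{lemma}\label{lem:code}
For every $\delta>0$ there are $\ell$ and $U$ with $E\|U\|^2=\ell P_2$ and
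\[
 G(s)-\delta\le\varphi(s)\le G(s)\qquad\text{for all }s\ge0.
\]
\end{lemma}

\begin{IEEEproof}
If $P_2=0$, take $U=0$. Otherwise we may assume $\delta<\gf(P_2)$. Let $U$ be
the word sent for a uniform message by a Shannon code of power $P_2$ and rate
$\gf(P_2)-\delta/2$. For large $\ell$, the size of the code and Fano's
inequality give
\begin{equation}\label{eq:good}
 \tfrac1\ell H(U)\le\gf(P_2),\qquad
 \varphi(1)\ge\gf(P_2)-\delta>0.
\end{equation}
For $0\le t\le1$, consider the channel
\begin{equation}\label{eq:degrade}
 y\mapsto\sqrt t\,y+\sqrt{1-t}\,Z',
\end{equation}
where $Z'$ is a fresh copy of $Z$. It turns an observation of $U$ at SNR $s$
into one at SNR $ts$. By data processing, $\varphi$ is nondecreasing. Hence
we may scale $U$ up until $E\|U\|^2=\ell P_2$ and retain (\ref{eq:good}). For
$s\ge1$ the claim now follows from
\[
 \gf(P_2)-\delta\le\varphi(1)\le\varphi(s)\le\tfrac1\ell H(U)\le\gf(P_2).
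\]

Next, since $E\|\sqrt s\,U+Z\|^2=\ell(1+sP_2)$, we have
\[
 \gf(sP_2)-\varphi(s)=\tfrac1\ell
 D\bigl(P_{\sqrt sU+Z}\,\big\|\,\Nc(0,(1+sP_2)\mathbf I_\ell)\bigr).
\]
The channel (\ref{eq:degrade}) replaces $s$ by $ts$ in both arguments of this
divergence. By data processing again, the left side is nondecreasing in $s$.
It is nonnegative, and it is at most $\delta$ at $s=1$. This proves the claim
for $s\le1$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $U$ from Lemma~\ref{lem:code}. For $V=\sqrt\alpha\,X+\sqrt\beta\,U+Z$,
expanding $I(X,U;V)$ in both orders gives
\begin{align}
 I(X;V)&=I(X;V|U)+I(U;V)-I(U;V|X)\notag\\
 &=\ell\Bigl[\gf(\alpha P_1)
   +\varphi\bigl(\tfrac{\beta}{1+\alpha P_1}\bigr)-\varphi(\beta)\Bigr].
 \label{eq:chain}
\end{align}
The middle term holds because $\sqrt\alpha\,X+Z$ is white Gaussian noise of
variance $1+\alpha P_1$. Apply (\ref{eq:chain}) with $(\alpha,\beta)=(1,b)$
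and with $(\alpha,\beta)=(a,1)$. Lemma~\ref{lem:code} and (\ref{eq:g}) yield
\begin{align*}
 I_1&\ge\gf(P_1)+G\bigl(\tfrac b{1+P_1}\bigr)-G(b)-\delta,\\
 I_2&\le\gf(aP_1)+\gf\bigl(\tfrac{P_2}{1+aP_1}\bigr)-\gf(P_2)+\delta\\
    &=\gf\bigl(\tfrac{aP_1}{1+P_2}\bigr)+\delta.
\end{align*}
Thus $I_1-I_2\ge R^\star-2\delta$. Since $\delta$ is arbitrary,
Lemma~\ref{lem:wt} shows that every rate below $R^\star$ is achievable.
Finally $R^\star\le\gf(\bar P_1)$, so the routine closure argument of
Appendix~\ref{app:end} gives $R^\star$ itself. \hfill$\blacksquare$

\begin{remark}
The vector $U$ depends only on $P_2$ and $\delta$. One interference signal
therefore comes within $2\delta$ of $R^\star$ for all $a$, $b$ and $P_1$, and
only the transmitter's code and the decoder need to be adapted. For $b<1$,
$[R^\star]^+$ is the rate of Gaussian jamming \cite{TY}. For $b\ge1$, it is
the Gaussian noise-forwarding rate of \cite{LE}. The proof obtains both
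without asking whether anyone can decode the interference in the presence of
the transmitter's signal.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have derived the achievable secrecy rate of \cite{TLSP08} from single-user
results. Once a good point-to-point code is regarded as a noise distribution,
the identity (\ref{eq:chain}) evaluates both the receiver's channel and the
eavesdropper's channel. The thresholds $b=1$ and $b=1+P_1$ are the points at
which the two SNRs $b$ and $b/(1+P_1)$ cross the design SNR of that code.

\appendices

\section{Proof of Lemma~\ref{lem:wt}}\label{app:wt}

We may assume $R>0$, and hence $P_1>0$. Let $m=\lfloor n/\ell\rfloor$ and
$d=m\ell$. The interferer sends $m$ independent copies of $U$. Both senders
are silent in the last $n-d$ channel uses, which we ignore.

For $j=1,2$, let $p_j(y|x)$ be the density of output $j$ given the
transmitter's input $x\in\mathbb R^d$, with the interference averaged out.
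Let $p_j(y)$ be the output density for the input $\Nc(0,P_1\mathbf I_d)$, and
put
\[
 i_j(x,y)=\log\frac{p_j(y|x)}{p_j(y)}.
\]
Write $i_j$ for its value at this Gaussian input and the resulting output.
Then $i_j$ is a sum of $m$ i.i.d.\ integrable terms of mean $\ell I_j$, so
the law of large numbers gives
\begin{equation}\label{eq:lln}
 E\,|i_j/n-I_j|\to0.
\end{equation}
Also, for $X'\sim\Nc(0,P_1\mathbf I_d)$ and each fixed $y$,
\begin{equation}\label{eq:one}
 E\,2^{i_j(X',y)}=1.
\end{equation}

Set $M=\lceil2^{nR}\rceil$ and $K=\lceil2^{nI_2}\rceil$. Draw independent
words $X(w,k)\sim\Nc(0,P_1\mathbf I_d)$ for $w\le M$ and $k\le K$. To send
$w$, the transmitter sends $X(w,k)$ with $k$ uniform. When averaging over the
codebook, we may assume by symmetry that $(w,k)=(1,1)$. Let $Y_1$ and $Y_2$
denote the two outputs.

\emph{Reliability.} Fix $\tau$ with $R+I_2<\tau<I_1$. The receiver looks for
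a unique pair $(w,k)$ with $i_1(X(w,k),Y_1)>n\tau$ and declares $w$. By
(\ref{eq:one}) and Markov's inequality, each unsent word passes this test
with probability at most $2^{-n\tau}$. Hence, by (\ref{eq:lln}),
\[
 E[P_e]\le\Pr\{i_1\le n\tau\}+MK2^{-n\tau}\to0.
\]

\emph{Secrecy.} For a fixed codebook, let $L=I(W;Y_2)$, and let
$q_w=\frac1K\sum_kp_2(\cdot|X(w,k))$ be the density of $Y_2$ given $W=w$.
Then $L\le\frac1M\sum_wD(q_w\|p_2)$, since the difference is the divergence
of the law of $Y_2$ from $p_2$. Averaging over the codebook,
\begin{align*}
 E[L]&\le E\log\Bigl(\frac1K\sum_{k=1}^K2^{i_2(X(1,k),Y_2)}\Bigr)\\
 &\le E\log\bigl(1+2^{i_2}/K\bigr)\\
 &\le1+E[i_2-nI_2]^+=o(n).
\end{align*}
The second step is Jensen's inequality over the $K-1$ unsent words, which are
independent of $(X(1,1),Y_2)$, together with (\ref{eq:one}). The last step
uses (\ref{eq:lln}).

\emph{Selection of a codebook.} By Markov's inequality, $P_e\le\epsilon$ and
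$L\le n\epsilon$ hold with probability tending to $1$. By the central limit
theorem, the mean energy $\frac1{MK}\sum_{w,k}\|X(w,k)\|^2$ is at most
$dP_1\le n\bar P_1$ with probability tending to $1/2$. For all large $n$,
some codebook therefore has all three properties. Since
$H(W|Y_2^n)=\log M-L$, it satisfies (\ref{eq:def}). \hfill$\blacksquare$

\section{The Limiting Rate}\label{app:end}

Definition (\ref{eq:def}) allows no slack in $M$, so we check the following:
if $0<R\le\gf(\bar P_1)$ and all rates below $R$ are achievable, then so is
$R$.

Fix $\epsilon\in(0,1)$, put $P'=\bar P_1/(1-\epsilon/2)$, and choose $r$ with
$R<r<\gf(P')$. With the interferer silent, let the transmitter use a Shannon
code of rate $r$ and power $P'$, but send nothing with probability
$\epsilon/2$. This unprotected code meets the average power constraint and
has error probability at most $\epsilon/2+o(1)$.

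Choose $\gamma\in(0,1)$ with $\gamma R<\epsilon$, and then $R'<R$ so close to
$R$ that
\[
 (1-\gamma)R'+\gamma r>R,\qquad(1-\gamma)R'>R-\epsilon.
\]
Use a secrecy code of rate $R'$ in the first $\lfloor(1-\gamma)n\rfloor$
channel uses. In the remaining ones, send an independent message with the
unprotected code. For large $n$, the total rate exceeds $R$ and the error
probability is at most $\epsilon$. The two segments are independent, so the
equivocation is at least that of the first, namely $n(1-\gamma)R'-o(n)$.
Hence (\ref{eq:def}) holds. \hfill$\blacksquare$

\end{document}
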